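\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{When can a clustered point pattern be split into uncorrelated training and validation sets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Short title.} Splitting clustered point patterns

\begin{abstract}
Dividing a clustered point pattern by coin tossing gives correlated training and validation sets. We ask whether another rule, allowed to inspect the whole pattern but ignorant of the intensity, can remove this correlation. We prove that this is possible if and only if $1-1/g$, where $g$ is the pair correlation function, is the normalized covariance of a random field with values in $[0,1]$. For equal halves and a stationary $g$ with $g(0)\le 2$, the criterion is that $1-1/g$ be positive definite, and the constant 2 is sharp. Thomas, Cauchy and Mat\'ern cluster processes can never be split, however weak the clustering. Variance-gamma processes and log-Gaussian Cox processes with Mat\'ern covariance can be split exactly up to a critical amplitude, which is positive and finite. We also bound from both sides the fraction of points that must otherwise be discarded: for a planar Thomas process with small amplitude $a$, it is of exact order $a^3$. Full independence is possible only for Poisson and gamma-mixed Poisson processes. Finally, an explicit rule based on a Gaussian vector makes the composite likelihood scores of the two sets asymptotically independent.
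\end{abstract}

\noindent{\bf keywords:} Cox process; pair correlation function; dependent thinning; cross-validation; data thinning; composite likelihood; post-selection inference.

\section{Introduction}

Random splitting has become a common step in intensity estimation. A recent example is the study of French bank branches by \citet{artis}. These authors first show that the branches are clustered beyond what inhomogeneity explains. They later divide the data at random, tune a sparse group Lasso on one third, and select covariates on the other two thirds. They do not claim that the two sets are independent, and indeed a division that ignores the locations leaves a trace of each cluster in both sets. If fair coins are used and a count has variance-to-mean ratio $\phi$, its two halves have correlation $(\phi-1)/(\phi+1)$, however large the window. A covariate that happens to fit the clusters of one set then tends to be confirmed by the other.

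Putting these two steps side by side suggests several questions. Can the branches be assigned so that each set keeps the intensity of the whole pattern, up to a constant factor, while the two sets are uncorrelated? Does it help to look for the clusters first? Can the sets even be independent? When no assignment works, how many points must be left out? We answer these questions for rules that may use the locations and the clustering model in any way, but not the intensity, which is the object to be estimated.

\section{Literature review and research questions}

Independent thinning underlies the cross-validation theory of \citet{cronie} and the cross-fitting method of \citet{lin}. It produces independent parts only for Poisson processes \citep{fichtner,assuncao}. This characterization concerns one particular rule and leaves open what other rules can do. \citet{holroyd} study pattern-dependent rules, for Poisson processes with known intensity.

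Parameter-free splitting is the subject of data thinning. \citet{neufeld} split convolution-closed families, including the negative binomial with known size. \citet{dharamshi} relate the problem to sufficiency, settle it for natural exponential families and give examples where it has no solution. These works require independence, and the usual spatial Cox models are not exponential families. Another route is to add Gaussian noise to a response or a score \citep{rasines,perry}, which does not yield two point patterns. A third is to hold out spatial blocks \citep{roberts}, in which case each set is informative about part of the window only.

The closest earlier work is that of \citet{lavancier}. Extending the interrupted processes of \citet{stoyan}, they thin a process by an independent random field for modelling purposes and compute the cross pair correlation between retained and deleted points. The easy implication (c)$\Rightarrow$(a) of our Theorem~\ref{thm:main} amounts to setting their formula~(7) equal to one. Deciding which functions are covariances of bounded fields is itself a classical and difficult problem; see \citet{lachieze}. From that literature we borrow Matheron's triangle inequality and standard constructions by random waves, clipped Gaussian fields and tessellations \citep{lantuejoul}.

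Our {\bf first question} is which processes admit uncorrelated folds when all rules are allowed. Our {\bf second question} is which admit independent folds. To our knowledge, neither has been answered for any of the standard cluster or log-Gaussian models.

\section{Methodologies}

The analysis has two stages.
\begin{itemize}
\item[(a)] \textit{Reduction to a random field.} A completeness argument shows that a rule which works for all intensities must separate two given points with a probability that does not depend on the rest of the pattern. Applying the rule to very dense patterns then produces a random field that does the same job without looking at the data.
\item[(b)] \textit{Harmonic analysis of $1-1/g$.} We decide whether this field exists, and measure how badly it fails to, from the Fourier transform of $1-1/g$.
\end{itemize}

Section~\ref{sec:rules} carries out stage (a) and Section~\ref{sec:stat} gives the spectral criterion. Section~\ref{sec:results} treats the standard models, discarded points and independence. Proofs are in Appendices~\ref{app:main}--\ref{app:indep}, and Appendix~\ref{app:clt} establishes the asymptotic independence of the scores.

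\section{Point processes and splitting rules}\label{sec:rules}

\subsection{Background and notation}

Let $S$ be a compact metric space with finitely many connected components, carrying a finite measure $\dd x$ with full support. It may be a window $W\subset\R^d$, or $W\times\{1,2\}$ for two types of bank. It may also be finite, with repeated points allowed, which covers the table of counts by living area and type in Proposition~1 of \citet{artis}. For a point process $\bX$ we write $\bX(f)=\sum_{x\in\bX}f(x)$. We denote by $\rho^{(n)}$ its $n$th order intensity, by $\rho=\rho^{(1)}$ its intensity, and by $g(x,y)=\rho^{(2)}(x,y)/\{\rho(x)\rho(y)\}$ its pair correlation function \citep{moller}. Positive definite is always meant in the wide sense. The central object is
\[
R=1-1/g .
\]
We introduce inhomogeneity by thinning, as in \citet{waagepetersen}.
\begin{enumerate}[($\mathcal C$.1)]
\item $\bY$ is a point process on $S$ whose intensities $\rho_{\bY}^{(n)}$, $n\ge1$, are integrable and almost everywhere positive. Its pair correlation function $g$ is continuous and positive.\label{C:Y}
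\item The observed process $\bX$ is an independent thinning of $\bY$, with an unknown measurable retention function $\tau:S\to(0,1]$.\label{C:X}
\end{enumerate}
Thus $\rho^{(n)}=\tau^{\otimes n}\rho_{\bY}^{(n)}$, and $g$ does not depend on $\tau$. Condition~\ref{C:Y} holds for all the Neyman--Scott and log-Gaussian Cox processes considered below. Both conditions are assumed everywhere except in Appendix~\ref{app:clt}.

A \emph{rule} with $V\ge2$ folds is a sequence of probability kernels $K_n$ from $S^n$ to $\{0,\dots,V\}^n$, equivariant under permutations. Given $\bX=\{x_1,\dots,x_n\}$, it draws labels $(\xi_1,\dots,\xi_n)$ from $K_n(x_1,\dots,x_n)$. The fold $\bX_v$ consists of the points with label $v\geq 1$, and points with label 0 are discarded. The rule may depend on the law of $\bY$ but not on $\tau$.

Fix $q_1,\dots,q_V>0$ with $q_0=1-\sum_{v\ge1}q_v\ge0$. We call a rule \emph{uncorrelated} if, for all $\tau$, all bounded measurable $f,h$ and all distinct $v,w\ge1$,
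\begin{equation}\label{eq:def}
\E\bX_v(f)=q_v\E\bX(f)\qquad\text{and}\qquad\Cov\{\bX_v(f),\bX_w(h)\}=0 .
\end{equation}
Theorem~\ref{thm:main} allows any $q_0$. After it we take $q_0=0$, except in Theorem~\ref{thm:discard}.

\subsection{Characterization of uncorrelated rules}

Fix a nested sequence $(\mathcal A_j)$ of finite partitions of $S$ that generates the Borel sets. These play the role of finer and finer living areas.

\begin{theorem}\label{thm:main}
A rule is uncorrelated if and only if, for all $n$, almost all $(x_1,\dots,x_n)$, all $i\ne j$ and all distinct $v,w\ge1$,
\begin{equation}\label{eq:pairs}
K_n(\xi_i=v)=q_v,\qquad K_n(\xi_i=v,\ \xi_j=w)=\frac{q_vq_w}{g(x_i,x_j)} .
\end{equation}
Moreover, the following statements are equivalent.
\begin{enumerate}[(a)]
\item An uncorrelated rule exists.
\item For each $j$, some rule satisfies~\eqref{eq:def} for all $\tau$ that are constant on the cells of $\mathcal A_j$.
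\item There are measurable random fields $B_1,\dots,B_V\ge0$ with $\sum_vB_v\le1$ such that, for almost all $x,y$ and all $v\neq w$,
\[
\E B_v(x)=q_v,\qquad \E\{B_v(x)B_w(y)\}=q_vq_w/g(x,y).
\]
\end{enumerate}
Under (c), an uncorrelated rule is obtained by drawing the fields independently of $\bX$ and then putting each point $x$ in fold $v$ with probability $B_v(x)$, independently of the other points.
\end{theorem}

Existence therefore depends on the model only through $g$, and searching the data for clusters never helps. By~\eqref{eq:pairs}, no rule serves two different functions $g$, so knowledge of $g$ is necessary. By (b), any impossibility already occurs in a finite-dimensional log-linear model whose covariates are area indicators.

When $q_0=0$, equation~\eqref{eq:pairs} gives $\E\{\bX_v(f)\mid\bX\}=q_v\bX(f)$, and hence
\[
\Var\,\bX_v(f)=\Cov\{\bX_v(f),\bX(f)\}=q_v\Var\,\bX(f).
\]
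To second order, the folds thus behave like disjoint parts of an i.i.d.\ sample. For a Neyman--Scott process, $R(x,y)$ is the proportion of pairs at $(x,y)$ that share a parent. This suggests grouping points into artificial families, and such a grouping must exist if arbitrarily many folds are wanted.

\begin{proposition}\label{prop:blocks}
Uncorrelated rules with $V$ equal folds exist for all $V$ if and only if almost every pattern can be randomly partitioned into blocks so that $x_i$ and $x_j$, $i\ne j$, are separated with probability $1/g(x_i,x_j)$. Giving the blocks i.i.d.\ labels is then an uncorrelated rule, for any proportions.
\end{proposition}

For example, take a Poisson line tessellation in which $x$ and $y$ share a cell with probability $e^{-\|x-y\|}$. Let each point join the block of its cell with probability $\sqrt\theta<1$, and stay alone otherwise. This splits any process with $g=(1-\theta e^{-\|x-y\|})^{-1}$, such as the log-Gaussian Cox process with covariance $\sum_{n\ge1}\theta^ne^{-n\|x-y\|}/n$. So arbitrarily strong clustering is compatible with uncorrelated folds.

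\section{Stationary pair correlation functions}\label{sec:stat}

We now take two folds, with proportions $q\le1/2$ and $1-q$. Statement (c) asks for a field $B$ such that
\begin{equation}\label{eq:B}
0\le B\le1,\qquad \E B(x)=q,\qquad\Cov\{B(x),B(y)\}=q(1-q)R(x,y)
\end{equation}
almost everywhere. Since $R$ is continuous, it must be positive definite on $S$. Kernels of the form $1/(1-R)$ with such an $R$ are known in operator theory as complete Nevanlinna--Pick kernels \citep{agler}.

Suppose that $g(x,y)=g(x-y)$ on $\R^d$. We say that $g$ is \emph{$q$-splittable} if an uncorrelated rule exists on every cube.

\begin{theorem}\label{thm:spectral}
Let $b_q=(2-2q)/(2-3q)$, so that $b_{1/2}=2$ and $b_{1/3}=4/3$. If $g(0)\le b_q$, then $g$ is $q$-splittable if and only if $1-1/g$ is positive definite. For every $b>b_q$, this equivalence fails for some log-Gaussian Cox process with $g(0)=b$.
\end{theorem}

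The proof uses a single random wave. This settles existence, but such a field is not mixing, and for inference we prefer the following \emph{Gaussian rule}. Let $\Gamma$ be continuous and positive definite, with $0\le\Gamma\le1$. Draw jointly Gaussian standard variables $Z_i$ with correlations $\Gamma(x_i-x_j)$ for $i\ne j$, and put $x_i$ in the first fold when $Z_i$ exceeds the normal quantile $u_q$ of order $1-q$. The fold indicators have correlations $\Psi_q\{\Gamma(x_i-x_j)\}$. By Mehler's formula, $\Psi_q$ is a power series with nonnegative coefficients, $\Psi_q(0)=0$, $\Psi_q'(0)>0$ and $\Psi_q(1)=1$. The rule is uncorrelated when $\Psi_q(\Gamma)=R$. Since $\Psi_{1/2}=(2/\pi)\arcsin$, for equal halves one splits by the signs of a Gaussian vector with correlations
\[
\Gamma=\cos\{\pi/(2g)\},
\]
provided that this function is positive definite.

\section{Results and discussion}\label{sec:results}

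The standard models have the form
\[
g_a=1+ak\quad\text{(Neyman--Scott)}\qquad\text{or}\qquad g_a=e^{ak}\quad\text{(log-Gaussian)},
\]
where $a\ge0$ is an amplitude and $k\ge0$ is a continuous correlation function. The spatial scale is irrelevant here. The Thomas process has $k(x)=e^{-\|x\|^2}$. For the Mat\'ern cluster process, $k$ is the normalized covariogram of a ball. The planar Cauchy cluster process has $k(x)=(1+\|x\|^2)^{-3/2}$. For the variance-gamma process, $k$ is a Mat\'ern correlation, with spectral density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$ for some $\nu>0$ \citep{jalilian}.

\begin{theorem}\label{thm:models}
In both families and in every dimension, the following statements hold.
\begin{enumerate}[(i)]
\item There is $a_c\in[0,\infty]$ such that $g_a$ is $1/2$-splittable if and only if $a\le a_c$.
\item Let $k(x)=e^{-\|x\|^2}$, or $k(x)=(1+\|x\|^2)^{-\gamma}$ with $\gamma>1$, or let $k$ be the normalized covariogram of a ball. Then $g_a$ is not $q$-splittable for any $a>0$ and any $q$. In the first two cases, there is no uncorrelated rule on any window containing a ball.
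\item If $k$ is a Mat\'ern correlation, then $0<a_c<\infty$. For each $q$, an uncorrelated Gaussian rule exists when $a$ is small enough.
\item If $k(x)=e^{-\|x\|}$, then $1\le a_c\le8$ in the Neyman--Scott family and $\log2\le a_c\le4\log2$ in the log-Gaussian family.
\end{enumerate}
\end{theorem}

The Thomas process thus cannot be split, although its $k$ is a limit of rescaled Mat\'ern correlations. To quantify the obstruction, we allow points to be discarded. Let $\delta^\star$ be the infimum of those $\delta<1$ for which every cube admits an uncorrelated rule with $q_0=\delta$ and $q_1=q_2=(1-\delta)/2$, with $\delta^\star=1$ if there is none.

\begin{theorem}\label{thm:discard}
Suppose that $R(x)=\int\cos(\omega^\top x)s(\omega)\dd\omega$, with $s$ even and both $R$ and $s$ integrable. Let $m_+$ and $m_-$ be the integrals of the positive and negative parts of $s$. Then
\[
\delta^\star\ge\frac{m_-}{1+m_-},\qquad\text{and}\qquad\delta^\star\le4m_-\quad\text{if }\ 2m_++10m_-\le1 .
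\]
For the planar Thomas process, $\{1/4+o(1)\}a^3\le\delta^\star\le\{1+o(1)\}a^3$ as $a\to0$.
\end{theorem}

Under weak clustering, the cost of exactness is therefore the negative spectral mass of $1-1/g$, within a factor of about four.

We turn to the second question, on a general space $S$. The obstruction to independence already appears in third moments.

\begin{theorem}\label{thm:indep}
Consider two folds and no discarded points.
\begin{enumerate}[(i)]
\item Suppose that an uncorrelated rule also satisfies $\Cov\{\bX_v(f)\bX_v(f'),\bX_w(h)\}=0$ for $v\ne w$ and all bounded $f,f',h$, at some $\tau$. Then $S$ has a partition into unions of components $S_1,\dots,S_J$ such that $g$ is constant on each $S_j\times S_j$ and equals one elsewhere. In particular, $g$ is constant if $S$ is connected.
\item A rule with the prescribed proportions and with independent folds for all $\tau$ exists if and only if, for some such partition, $\bY$ is a Cox process driven by $\Lambda_j\rho_{\bY}(x)$ on $S_j$, where the $\Lambda_j$ are independent, have mean one, and are constant or gamma distributed.
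\end{enumerate}
\end{theorem}

The rule in (ii) is the known beta-binomial thinning of negative binomial counts \citep{neufeld}. What is new is that no other process can be split. This extends the characterization of \citet{fichtner} from coin tossing to all intensity-free rules. A similar block structure appears in the multivariate Lukacs theorem of \citet{bobecka}.

For a pattern such as the banks, whose clustering fades with distance, exact independence is thus out of reach. Asymptotic independence is not. Theorem~\ref{thm:clt} in Appendix~\ref{app:clt} shows that an uncorrelated Gaussian rule makes the two composite likelihood scores asymptotically independent, even for covariates that vary at the scale of the clusters. When the covariates and the intensity vary slowly, it is enough to solve the single equation
\begin{equation}\label{eq:scalar}
\int_{\R^d} g\,\Psi_q(\Gamma)=\int_{\R^d}(g-1).
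\end{equation}
For bounded $g\ge1$ with $0<\int(g-1)<\infty$, this can always be done with $\Gamma(x)=e^{-\|x\|/\ell}$, because the left side increases continuously from $0$ to $\infty$ with $\ell$. This covers Thomas processes of any amplitude.

\section{Conclusion}

Whether a clustered pattern can be divided into uncorrelated sets is decided by the function $1-1/g$. Strong clustering need not prevent it, and weak clustering does not guarantee it. Whenever a division exists, it can be made from a random map drawn before the data are seen.

Three problems remain open. First, we have only bracketed the critical amplitudes and the constant in Theorem~\ref{thm:discard}. Second, the fields used in Theorems~\ref{thm:spectral} and~\ref{thm:discard} are not mixing, and we do not know whether mixing fields cover the same range. Third, $g$ is estimated in practice, and we have not analysed rules built from an estimate.

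\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:blocks}}\label{app:main}

Let $N$ be the number of points of $\bX$, let $N^{[n]}=N(N-1)\cdots(N-n+1)$, and let $\sum^{\ne}$ denote a sum over ordered tuples of points with distinct indices. Call $\tau$ a step function if it is constant on the cells of some $\mathcal A_j$.

\begin{lemma}\label{lem:complete}
Fix $r\ge1$. For $n\ge r$, let $\varphi_n:S^n\to\R$ be measurable, bounded uniformly in $n$, and symmetric in its last $n-r$ arguments. Suppose that for all step functions $\tau$ and all products $F=f_1\otimes\dots\otimes f_r$ of bounded functions,
\[
\E\sum^{\ne}_{x_1,\dots,x_r\in\bX}F(x_1,\dots,x_r)\,\varphi_N(x_1,\dots,x_r,\text{remaining points})=0 .
\]
Then every $\varphi_n$ vanishes almost everywhere.
\end{lemma}

\begin{proof}
We use induction on $n$, so assume the claim for all smaller indices. Replace $\tau$ by $t\tau$ and let $t\to0$. The event $\{N<n\}$ contributes nothing. On $\{N=n\}$, the sum equals $\{(n-r)!\}^{-1}\sum^{\ne}_{x_1,\dots,x_n}F\varphi_n$. On $\{N>n\}$, both this expression and the original sum are bounded by a constant times $N^{[n+1]}$, whose mean is $O(t^{n+1})$. Campbell's formula gives
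\[
t^n\int_{S^n}F\varphi_n\,\tau^{\otimes n}\rho_{\bY}^{(n)}=O(t^{n+1}),
\]
so the integral is zero. Replacing $F$ by $F/\tau^{\otimes r}$, we get
\[
\int_{S^n}F\varphi_n\,\rho_{\bY}^{(n)}\,\tau(x_{r+1})\cdots\tau(x_n)=0 .
\]
For fixed $F$ and $j$, this is a polynomial in the values of $\tau$ on the cells of $\mathcal A_j$, and all its coefficients must vanish. By symmetry, $F\varphi_n\rho_{\bY}^{(n)}$ integrates to zero over $S^r$ times any product of cells. As $F$ and $j$ are arbitrary, $\varphi_n\rho_{\bY}^{(n)}=0$ almost everywhere, and \ref{C:Y} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v\ne w$,
\begin{align*}
\E\{\bX_v(f)\bX_w(h)\}&=\E\sum_{i\ne j}f(x_i)h(x_j)K_N(\xi_i=v,\xi_j=w),\\
q_vq_w\,\E\bX(f)\,\E\bX(h)&=\E\sum_{i\ne j}f(x_i)h(x_j)\,q_vq_w/g(x_i,x_j),
\end{align*}
and $\E\bX_v(f)=\E\sum_if(x_i)K_N(\xi_i=v)$. So \eqref{eq:pairs} implies~\eqref{eq:def}. Conversely, suppose that \eqref{eq:def} holds for step functions. Since $1/g$ is bounded, Lemma~\ref{lem:complete} applies, with $r=1$ and $r=2$, to the differences between the two sides of~\eqref{eq:pairs}, and shows that they vanish.

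(c)$\Rightarrow$(a)$\Rightarrow$(b). The rule described in the theorem satisfies~\eqref{eq:pairs}. The second implication is trivial.

(b)$\Rightarrow$(a). Identify rules that agree almost everywhere, and give each function $K_n(\cdot,\xi)\in L^\infty(S^n)$ the weak-$*$ topology. The set of rules is then compact and metrizable. For fixed $\tau$, the moments $\E\bX_v(f)$ and $\E\{\bX_v(f)\bX_w(h)\}$ are series over $n$ of continuous functionals of $K_n$. These series converge uniformly, because $\E N^2<\infty$. A limit point of the rules in (b) therefore satisfies~\eqref{eq:def} for all step functions, and hence satisfies~\eqref{eq:pairs}.

(a)$\Rightarrow$(c). Let $m$ be the measure $\dd x$ normalized to have mass one, and let $U_1,U_2,\dots$ be i.i.d.\ with law $m$. Label $U_1,\dots,U_n$ using $K_n$, and set $M_v^n=n^{-1}\sum_i\one(\xi_i=v)\delta_{U_i}$. As $S$ is compact, $(M_0^n,\dots,M_V^n)$ converges in law along a subsequence to some $(M_0,\dots,M_V)$. The law of large numbers gives $\sum_{v\geq0}M_v=m$ almost surely. For continuous $f,h$ and distinct $v,w\ge1$, equation~\eqref{eq:pairs} yields
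\[
\E M_v^n(f)=q_vm(f),\qquad\E\{M_v^n(f)M_w^n(h)\}=\frac{n-1}{n}\,q_vq_w\iint\frac{f(x)h(y)}{g(x,y)}\,m(\dd x)m(\dd y).
\]
These identities pass to the limit, since the functionals are bounded and continuous. Take $B_v=\dd M_v/\dd m$. A jointly measurable version is the martingale limit of $M_v(A)/m(A)$, where $A$ is the cell of $\mathcal A_j$ containing $x$. These fields satisfy (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Giving the blocks i.i.d.\ labels yields~\eqref{eq:pairs}. Conversely, the folds of an uncorrelated rule with $V$ equal proportions form a random partition that separates $x_i$ and $x_j$ with probability $(1-1/V)/g(x_i,x_j)$. For each $n$ there are finitely many partitions of $\{1,\dots,n\}$, so we may take a weak-$*$ limit point of their probabilities as $V\to\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:spectral} and~\ref{thm:models}}

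\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Necessity follows from~\eqref{eq:B}. Suppose that $R$ is positive definite. If $R(0)=0$, take $B=q$. Otherwise, by Bochner's theorem, $R(x)=R(0)\E\cos(\Omega^\top x)$ for a random vector $\Omega$. With an independent uniform phase $\Phi$, set
\[
B(x)=q+\{2q(1-q)R(0)\}^{1/2}\cos(\Omega^\top x+\Phi).
\]
This field has the moments in~\eqref{eq:B}. It lies in $[0,1]$ if $R(0)\le q/(2-2q)$, that is, if $g(0)\le b_q$.

For sharpness, let $R(x)=\theta\cos x^{(1)}$, where $\theta=1-1/b$ and $x^{(1)}$ is the first coordinate. Then $\log g=\sum_{n\geq1}R^n/n$ is a covariance, so $g$ belongs to a log-Gaussian Cox process with $g(0)=b$. Suppose that \eqref{eq:B} holds on $[0,2\pi]^d$. The range of the covariance operator of $B$ is spanned by $\cos x^{(1)}$ and $\sin x^{(1)}$. Hence $B(x)=q+A\cos(x^{(1)}+\Phi')$ almost everywhere, for a random phase $\Phi'$ and a random amplitude $0\le A\le q$. Taking the trace gives $q(1-q)\theta=\E A^2/2\le q^2/2$, so $b\le b_q$.
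\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Write $R_a=1-1/g_a$.

(i) For $q=1/2$, condition~\eqref{eq:B} says that $R_a$ is the covariance of a centred field $2B-1$ with values in $[-1,1]$. This property is preserved by products (multiply independent fields) and by countable convex combinations (choose a field at random). For $0<t<1$, the two families satisfy, respectively,
\begin{equation}\label{eq:mix}
R_{ta}=\sum_{n\ge1}t(1-t)^{n-1}R_a^n,\qquad R_{ta}=1-(1-R_a)^t=\sum_{n\ge1}\left|\binom tn\right|R_a^n .
\end{equation}
In each case the weights sum to one. The splittable amplitudes thus form an interval containing $0$. It is closed because \eqref{eq:pairs} passes to weak-$*$ limits.

(ii) Consider the first two cases, and suppose that $R_a(x-y)$ is positive definite on a ball. Let $r(u)=R_a(ue)$ for a unit vector $e$. Applying positive definiteness to finite differences gives $(-1)^nr^{(2n)}(0)\ge0$ for all $n$. So $\psi(u)=r(\mathrm iu)$ has nonnegative Taylor coefficients at zero, and it is not constant. Explicitly, $\psi=1-1/(1+a\kappa)$ or $\psi=1-e^{-a\kappa}$, where $\kappa(u)=e^{u^2}$ or $\kappa(u)=(1-u^2)^{-\gamma}$. Thus $\psi$ is analytic along $[0,u_*)$, with $u_*=\infty$ for the first $\kappa$ and $u_*=1$ for the second.

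Pringsheim's theorem states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. The series of $\psi$ therefore converges on $[0,u_*)$, and $\psi'$ is positive and nondecreasing on $(0,u_*)$. But the explicit formulas give $\psi'(u)\to0$ as $u\uparrow u_*$, where we use $\gamma>1$ for the second $\kappa$. This is a contradiction.

For the covariogram of a ball, the spectral density $f$ of $k$ is proportional to the squared Fourier transform of the indicator of the ball. It is positive almost everywhere and vanishes at some $\omega_0$, given by a zero of a Bessel function. Since $k$ has compact support, the signed spectral density of $R_a$ at $\omega_0$ is
\[
af(\omega_0)-ca^2(f*f)(\omega_0)+O(a^3),
\]
with $c=1$ or $c=1/2$ according to the family. This is negative for small $a>0$. By~\eqref{eq:mix}, $R_a$ is then not positive definite for any $a>0$.

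(iii) The spectral density $f$ of $k$ is a radially decreasing probability density. For any $u$, one of $u$ and $\omega-u$ has norm at least $\|\omega\|/2$. Hence
\[
(f*f)(\omega)\le2f(\omega/2)\le Cf(\omega),\qquad C=2^{1+2\nu+d},
\]
and $f^{*n}\le C^{n-1}f$. For small $a$, we have $\Gamma:=\Psi_q^{-1}(R_a)=\sum_{n\ge1}F_na^nk^n$, where $\sum_nF_nu^n$ has positive radius of convergence and $F_1>0$. The spectral density of $\Gamma$ is at least
\[
\Big(F_1a-\sum_{n\ge2}|F_n|a^nC^{n-1}\Big)f,
\]
which is nonnegative for small $a$. So the Gaussian rule exists and $a_c>0$.

For $b_1,b_2,b_3\in[0,1]$ we have $b_1(1-b_3)\le b_1(1-b_2)+b_2(1-b_3)$, as one checks at the vertices of the cube. Apply this to the values of $B$ at three locations, take expectations and use the continuity of $g$. This shows that $1/g$ is subadditive, and in particular
\begin{equation}\label{eq:triangle}
g(x)\le2g(2x).
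\end{equation}
Since $k$ is positive and decays exponentially, $k(x)>2k(2x)$ for some $x$. So \eqref{eq:triangle} fails for large $a$ in both families.

(iv) With $u=e^{-\|x\|}$, inequality~\eqref{eq:triangle} reads $a(u-2u^2)\le1$ or $a(u-u^2)\le\log2$. Taking $u=1/4$ and $u=1/2$, respectively, gives the upper bounds. At the claimed lower bounds $g_a(0)=2$, so by Theorem~\ref{thm:spectral} it is enough to check positive definiteness.

In the first family, $R_1(x)=\chi(\|x\|^2)$ with $\chi(t)=1/(1+e^{\sqrt t})$. The product formula for $\cosh$ gives
\[
-\chi'(t)=\frac1{8\sqrt t\cosh^2(\sqrt t/2)}=\frac1{8\sqrt t}\prod_{j\text{ odd}}\Big(1+\frac t{j^2\pi^2}\Big)^{-2}.
\]
This is a product of completely monotone functions, so $\chi$ is completely monotone. By Bernstein's theorem, $R_1$ is a mixture of Gaussian functions and is positive definite.

In the second family, $R_a$ has spectral density $\sum_{n\ge1}(-1)^{n-1}a^nf_n/n!$, where $f_n(\omega)=c_d\,n(n^2+\|\omega\|^2)^{-(d+1)/2}$ is that of $k^n$. The absolute ratio of term $n+1$ to term $n$ is at most $a/n$. The alternating sum is therefore nonnegative for $a\le1$.
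\end{proof}

\section{Proof of Theorem~\ref{thm:discard}}

\begin{proof}
Put $q=(1-\delta)/2$.

\emph{Lower bound.} Take $B_1,B_2$ from Theorem~\ref{thm:main} on a cube $W$. Let $C_\pm$ be the covariance operators of $B_1\pm B_2$ on $L^2(W)$, and let $R_W$ be the operator with kernel $R(x-y)$. Since $\Cov\{B_1(x),B_2(y)\}=-q^2R(x-y)$, we have $C_++4q^2R_W=C_-\ge0$. The field $B_1+B_2$ lies in $[0,1]$ and has mean $1-\delta$, so $\tr\,C_+\le\delta(1-\delta)|W|$.

Let $A$ be a bounded symmetric subset of $\{s<0\}$, and set $p(x)=(2\pi)^{-d}\int_A\cos(\omega^\top x)\dd\omega$. The operator $P_W$ with kernel $p(x-y)$ is the compression to $L^2(W)$ of an orthogonal projection, so $0\le P_W\le I$. Therefore
\[
-4q^2\,\tr(R_WP_W)\le\tr(C_+P_W)\le\delta(1-\delta)|W| .
\]
As $W$ grows, $\tr(R_WP_W)/|W|\to\int Rp=\int_As$. Letting $A$ increase to $\{s<0\}$ gives $(1-\delta)m_-\le\delta$.

\emph{Upper bound.} Let $\delta\in[0,4m_-]$ solve $\delta=4m_-(1-\delta)^2$. Write $R=R_+-R_-$, where $R_\pm$ has spectral density $s_\pm$. Let $H_\pm$ be random waves of amplitude one, with uniform phase and frequency density $s_\pm/m_\pm$. Their covariances are $R_\pm/(2m_\pm)$. Choose $(B_1,B_2)$ at random as follows, omitting lines with probability zero:
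\[
\begin{array}{lll}
(B_1,B_2)&\text{probability}&\E\{B_1(x)B_2(y)\}\\[2pt]\hline
(1+H_+,\,1-H_+)/2&8q^2m_+&1/4-R_+(x-y)/(8m_+)\\
(1+H_-,\,1+H_-)/4&32q^2m_-=2\delta&1/16+R_-(x-y)/(32m_-)\\
(1,0)\text{ or }(0,1)\text{, equally likely}&\delta/2-\delta^2&0\\
(1/2,\,1/2)&\text{the remainder}&1/4
\end{array}
\]
The first three probabilities are nonnegative, and their sum is at most $2m_++10m_-\le1$. Averaging gives $\E B_v=1/2-\delta/2=q$ and $\E\{B_1(x)B_2(y)\}=q^2\{1-R(x-y)\}$. So Theorem~\ref{thm:main} applies.

\emph{Thomas process.} For $a<1$ we have $R=\sum_{n\geq1}(-1)^{n-1}a^nk^n$, so $m_++m_-\le a/(1-a)$. In the plane, the image of $s(\omega)\dd\omega$ under $u=\|\omega\|^2/4$ has density $\sum_n(-1)^{n-1}t_n(u)$, where $t_n(u)=a^ne^{-u/n}/n$. Let $u_0=2\log(2/a)$. For $u\le u_0$, we have $t_2\le t_1$, and $t_{n+1}/t_n\le a(2/a)^{1/3}$ for $n\ge2$. The density is therefore nonnegative on $[0,u_0]$ for small $a$. For $u>u_0$ we have $t_2>t_1$, and
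\[
\int_{u_0}^\infty(t_2-t_1)=\frac{a^3}4,\qquad\sum_{n\ge3}\int_{u_0}^\infty t_n\le a^3(a/2)^{1/3}+\frac{a^4}{1-a}=o(a^3).
\]
Hence $m_-\sim a^3/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

\begin{proof}
(i) Write $c_{xy}=g(x,y)-1$. All joint intensities below are divided by the product of the values of $\rho$ at their arguments. By~\eqref{eq:pairs}, the second-order intensities of $\bX_1$ and $\bX_2$ are $q(q+c_{xy})$ and $(1-q)(1-q+c_{xy})$. By the hypothesis and~\eqref{eq:def}, sums over distinct pairs of one fold are uncorrelated with sums over the other fold. So triples $(x,y,z)$ with labels $(1,1,2)$ and $(1,2,2)$ have intensities
\[
q(1-q)(q+c_{xy})\qquad\text{and}\qquad q(1-q)(1-q+c_{yz}).
\]
By~\eqref{eq:pairs} again, their sum is $q(1-q)g_3(x,y,z)/g(x,z)$, where $g_3$ is the normalized third-order intensity of $\bX$. Thus, almost everywhere,
\[
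g_3(x,y,z)=(1+c_{xz})(1+c_{xy}+c_{yz}).
\]
The left side is symmetric in $x$ and $y$. By continuity of $g$,
\[
c_{xy}(c_{xz}-c_{yz})=0\qquad\text{for all }x,y,z .
\]
Taking $z=x$ shows that $c_{xy}\in\{0,c_{xx}\}$, so the set $\{y:c_{xy}\ne0\}$ is open and closed. If $c_{xy}\ne0$, then $c_{xz}=c_{yz}$ for all $z$. Hence two such sets are equal or disjoint, $c$ is constant on the square of each, and $c$ vanishes outside these squares. The remaining points form one more block, on which $c=0$.

(ii) Independent folds satisfy the hypothesis of (i). Write $g=1+c_j\one(j=l)$ on $S_j\times S_l$. Take $\tau=1$ and bounded functions $h_j$ supported on $S_j$. Define the formal power series
\[
G(t_1,\dots,t_J)=\E\prod_{x\in\bY}\Big\{1+\sum_jt_jh_j(x)\Big\},
\]
and define $G_1,G_2$ in the same way for the folds. Differentiation with respect to $t_j$ singles out one point of $S_j$. So independence and~\eqref{eq:pairs} give
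\[
G_2\,\partial_jG_1=q\,\partial_jG,\qquad G_1\,\partial_lG_2=(1-q)\partial_lG,\qquad\partial_jG_1\,\partial_lG_2=\frac{q(1-q)\,\partial_j\partial_lG}{1+c_j\one(j=l)} .
\]
Multiplying the first two identities, and using $G=G_1G_2$ and the third, we obtain
\[
G\,\partial_j\partial_lG=\{1+c_j\one(j=l)\}\,\partial_jG\,\partial_lG .
\]
These equations determine $G$ recursively from its constant and linear terms. Therefore
\[
G=\prod_j\Big(1-c_jt_j\int h_j\rho_{\bY}\Big)^{-1/c_j},
\]
with the exponential limit when $c_j=0$. The $n$th factorial moment of the count in $S_j$ is a positive multiple of $\prod_{i<n}(1+ic_j)$, so \ref{C:Y} forces $c_j\ge0$. Thus $\bY$ has the factorial moment measures of the stated Cox process, with $\Var\,\Lambda_j=c_j$. The total count of that process has a finite exponential moment, so these measures determine the law.

Conversely, on each $S_j$ with $c_j>0$, let $B$ equal an independent $\mathrm{Beta}\{q/c_j,(1-q)/c_j\}$ variable $\beta_j$, and let $B=q$ elsewhere. By the beta-gamma relation, $\Lambda_j\beta_j$ and $\Lambda_j(1-\beta_j)$ are independent. The folds are then conditionally independent Poisson processes with independent driving measures, for every $\tau$.
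\end{proof}

\section{Asymptotic result}\label{app:clt}

Let $W_n=[0,n]^d$, and let $\bz:W_n\to\R^p$ be a vector of covariates, with $p$ fixed. The functions $\bz$, $\tau$ and $\rho$ may depend on $n$. We split $\bX$ by the Gaussian rule with a fixed kernel $\Gamma$ and proportions $(q_1,q_2)=(q,1-q)$. Set
\[
T_n=n^{-d/2}\Big\{\bX(\bz)-\int_{W_n}\bz\rho\Big\},\qquad T_{n,v}=n^{-d/2}\Big\{\bX_v(\bz)-q_v\int_{W_n}\bz\rho\Big\}.
\]
In a log-linear model, these are the normalized Poisson composite likelihood scores at the true parameter. We use the following conditions.
\begin{enumerate}[label=($\mathcal C$.\arabic*),start=3]
\item $\bX$ is an independent thinning of $\bY\cap W_n$. The process $\bY$ is stationary on $\R^d$, with finite fourth moments and a bounded pair correlation function $g$. Its reduced factorial cumulant measures of orders 2, 3 and 4 have finite total variation.\label{C:cum}
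\item $\Gamma(x)\le C(1+\|x\|)^{-d-1}$ for some constant $C$.\label{C:Gamma}
\item $\bz$ is bounded uniformly in $n$, $\Var\,T_n\to\Sigma$, and $T_n\to\mathcal N(0,\Sigma)$ in law.\label{C:clt}
\item With $e=g\Psi_q(\Gamma)-(g-1)$,
\[
n^{-d}\iint_{W_n^2}\bz(x)\bz(y)^\top\rho(x)\rho(y)\,e(x-y)\,\dd x\,\dd y\to0 .
\]\label{C:match}
\end{enumerate}
Condition~\ref{C:clt} is the usual central limit theorem for the unsplit score. Condition~\ref{C:match} is automatic for an uncorrelated rule, for which $e=0$. It also follows from~\eqref{eq:scalar}, by dominated convergence, when $F_n=\bz\rho\one_{W_n}$ varies slowly, meaning that $n^{-d}\int\|F_n(x+h)-F_n(x)\|\dd x\to0$ for each $h$.

\begin{lemma}\label{lem:quad}
Assume \ref{C:cum}--\ref{C:Gamma}, and let $A$ be the correlation matrix of $(Z_i)$ given $\bX$.
\begin{enumerate}[(i)]
\item If $|L_n(x,y)|\le C(1+\|x-y\|)^{-d-1}$, then $\sum_{i,j}L_n(x_i,x_j)$ has mean and variance $O(n^d)$.
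\item $\E\,\tr(A^4)=O(n^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $W_n$ into unit cells. On a pair of cells, $|L_n|$ and $A_{ij}$ are bounded by a summable function of the difference of the cell indices. The cell counts have uniformly bounded fourth moments. H\"older's inequality then gives the bound on the mean. It also gives (ii), because $\tr(A^4)\le\sum_{i,j,k,l}A_{ij}A_{jk}A_{kl}$.

The variance is a finite sum, over the partitions of $\{1,2,3,4\}$ having a block that meets both $\{1,2\}$ and $\{3,4\}$, of integrals of $L_n(x_1,x_2)L_n(x_3,x_4)$ against products of cumulant measures of $\bX$. These measures are sums of factorial cumulant measures placed on diagonals, and thinning multiplies the latter by products of $\tau\le1$. By \ref{C:cum}, their variations on products of cells are bounded by translation-invariant weights, which are summable once one index is fixed. In each term, the blocks and the pairs $\{1,2\}$, $\{3,4\}$ connect the four indices. Bound by a constant any factor $L_n$ that is not needed to connect the blocks. Summing over three indices then gives $O(1)$, and the last index takes $n^d$ values.
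\end{proof}

\begin{theorem}\label{thm:clt}
Under \ref{C:cum}--\ref{C:match}, $(T_{n,1},T_{n,2})$ converges in law to a pair of independent vectors with laws $\mathcal N(0,q\Sigma)$ and $\mathcal N\{0,(1-q)\Sigma\}$.
\end{theorem}

\begin{proof}
Write $T_{n,1}=qT_n+D_n$ and $T_{n,2}=(1-q)T_n-D_n$, where
\[
D_n=n^{-d/2}\sum_i\bz(x_i)\{\one(Z_i>u_q)-q\}.
\]
Fix $t\in\R^p$, and let $f_i=t^\top\bz(x_i)$ and $\sigma^2=t^\top\Sigma t$. Given $\bX$, the variable $t^\top D_n$ is centred, with variance $q(1-q)V_n$, where $V_n=n^{-d}\sum_{i,j}f_if_j\Psi_q(A_{ij})$. Campbell's formula and \ref{C:match} give $\E V_n=\Var(t^\top T_n)+o(1)$. The process is simple, so the terms $i=j$ can be absorbed in the diagonal values of $L_n$. Since $0\le\Psi_q(A_{ij})\le A_{ij}$, Lemma~\ref{lem:quad} shows that every subsequence has a further subsequence along which, almost surely,
\begin{equation}\label{eq:as}
V_n\to\sigma^2,\qquad n^{-d}\sum_{i,j}A_{ij}=O(1),\qquad n^{-2d}\,\tr(A^4)\to0 .
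\end{equation}

Fix a sequence of patterns satisfying~\eqref{eq:as}. Represent the $Z_i$ by unit vectors $e_i$ of a Hilbert space, and expand $\one(Z>u_q)-q=\sum_{m\ge1}\alpha_mH_m(Z)$ in Hermite polynomials. Then $t^\top D_n=\sum_mI_m(h_{n,m})$, where $I_m$ is the multiple Wiener integral and $h_{n,m}=\alpha_mn^{-d/2}\sum_if_ie_i^{\otimes m}$.

By \citet[Theorem~6.3.1]{nourdin}, such a sum tends in law to $\mathcal N(0,\sum_m\sigma_m^2)$ under three conditions: $m!\|h_{n,m}\|^2\to\sigma_m^2$ with $\sum_m\sigma_m^2<\infty$; the tails $\sum_{m>M}m!\|h_{n,m}\|^2$ tend to zero uniformly in $n$; and the contractions $h_{n,m}\otimes_rh_{n,m}$ tend to zero for $1\le r<m$. Since $0\le A_{ij}\le1$,
\[
\|h_{n,m}\|^2\le C\alpha_m^2\,n^{-d}\sum_{i,j}A_{ij},
\]
\[
\|h_{n,m}\otimes_rh_{n,m}\|^2=\alpha_m^4n^{-2d}\sum_{i,j,k,l}f_if_jf_kf_lA_{ij}^rA_{kl}^rA_{ik}^{m-r}A_{jl}^{m-r}\le C\alpha_m^4n^{-2d}\,\tr(A^4).
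\]
As $\sum_mm!\alpha_m^2=q(1-q)$, the last two conditions follow from~\eqref{eq:as}. The first holds along a diagonal subsequence of any subsequence, and the uniform tail bound forces $\sum_m\sigma_m^2=q(1-q)\sigma^2$. It follows that
\[
\E(e^{\mathrm it^\top D_n}\mid\bX)\to e^{-q(1-q)\sigma^2/2}\qquad\text{in probability.}
\]
Together with \ref{C:clt}, this shows that $(T_n,D_n)$ tends to a pair of independent Gaussian vectors with covariances $\Sigma$ and $q(1-q)\Sigma$. The limits of $T_{n,1}$ and $T_{n,2}$ then have the stated covariances, and their cross-covariance is $q(1-q)\Sigma-q(1-q)\Sigma=0$.
\end{proof}

A penalized composite likelihood estimate, such as the sparse group Lasso, depends on the first fold only through $\bX_1(\bz)$. The selection of a given model is therefore an event $\{T_{n,1}\in E_n\}$. Suppose that $\one_{E_n}(t_n)\to\one_E(t)$ whenever $t_n\to t$, for $\mathcal N(0,q\Sigma)$-almost every $t$, and that $E$ has positive probability under this law. By Theorem~\ref{thm:clt} and the extended continuous mapping theorem, $T_{n,2}$ still tends to $\mathcal N\{0,(1-q)\Sigma\}$ conditionally on the selection.

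\end{document}
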